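\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\zz}{^{\top}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\GR}{T_{\mathrm{GR}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\sk}{skew}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Correction-Free Reflection Methods for Optimization Problems over the Stiefel Manifold}
\author{Claude}
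\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multipliers correction methods on the Stiefel manifold follow each reduction step by a rotation of the columns, which drives the Lagrangian multipliers towards symmetry. We ask whether this rotation is necessary. If it is removed from the gradient reflection method with a small step size, then for a generic objective and almost every initial point no accumulation point is stationary. Nevertheless, we construct a monotone method that uses only reflections and finds an $\epsilon$-stationary point of any twice continuously differentiable objective from almost every initial point. Its steps expand volume wherever the multipliers are not symmetric. For a generic objective the iterates converge, and the fraction of initial points that need more than $K$ steps is $\exp(-\Theta(\epsilon^2K))$ once $K$ exceeds a multiple of $\epsilon^{-2}\log^2(1/\epsilon)$. No rotation-free descent method improves the order of this exponent. We also show that the largest sufficient reduction constant with which such a method can reach accuracy $\epsilon$ from almost every point is of order $\epsilon^2$.
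\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{X\in\R^{n\times p}}\ f(X)\qquad \mathrm{s.\,t.}\quad X\zz X=I_p,
\end{equation}
with $2\le p<n$ and a smooth objective $f$. Its feasible set is the Stiefel manifold $\St$. Eigenvalue computations, Procrustes problems and joint diagonalization all take this form \cite{EAS,AMS}. In many instances $f$ depends on the basis $X$ as well as on its range, so that a solver must find both a subspace and a basis of it.

\subsection{Existing works}

Gao, Liu, Chen and Yuan \cite{GLCY} assign these two tasks to two steps. A reduction step, such as gradient reflection (GR) or column-wise block coordinate descent (CBCD), moves the subspace. A correction step $X\mapsto XQ$, with $Q$ orthogonal, then makes the multipliers $X\zz\nabla f(X)$ symmetric. Their correction requires a structured objective. Wang, Gao and Liu \cite{WGL} removed that restriction by a proximal correction, and proved that $O(\epsilon^{-2})$ iterations yield an $\epsilon$-stationary point.

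Other convergent methods contain an implicit rotation, in that their steps have a first-order component $X\Omega$ with $\Omega$ skew-symmetric. This applies to gradient projection, to retraction methods \cite{AMS,WY}, and to the more recent coordinate methods, which mix columns \cite{GH,CWYS} or rows \cite{Yuan,HJM,Xu}. The steps of GR and CBCD have no such component. We know of no stationarity guarantee for a method built from steps of this kind alone.

Forbidding the directions $X\Omega$ is a nonholonomic constraint, and the closest earlier ideas come from continuous-time control. A constrained gradient flow is known to stall at points that are not critical \cite{DKO,Ela}. Oscillating controls avoid this by approximating the unconstrained flow \cite{GZ}, but the objective need not decrease at all times. Bloch, Drakunov and Kinyon \cite{BDK} stabilize a family of nilpotent systems using skew-symmetric, norm-preserving feedback. For three-dimensional systems with a navigation function, Lopes and Koditschek \cite{LK} alternate a constrained gradient flow with a flow along level sets; see also the energy pumping in \cite{YOZ}. Our algorithm uses these ideas of skew-symmetric feedback and alternation. Deducing almost-everywhere convergence from a divergence inequality is an idea of Rantzer \cite{Ran}. These works do not give iteration bounds for monotone discrete steps on a general objective.

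\subsection{Motivation and contribution}

We call a step from $X\in\St$ to $X^+\in\St$ \emph{rotation-free} if $X\zz X^+$ is symmetric. For a short step this says that $X^+$ is the orthonormal basis of the new subspace closest to $X$, so the method chooses only the subspace. Can a descent method with rotation-free steps solve \eqref{eq:P}, and at what cost?

We answer with the twisted gradient reflection method (TGR), which replaces the correction by further reflections. Every step of TGR is a rotation-free descent step and uses one gradient. The results are as follows.
\begin{itemize}
\item For every $C^2$ objective, TGR reaches any accuracy $\epsilon$ from almost every initial point. For a generic objective its iterates converge to a stationary point, and
\[
O\big(\epsilon^{-2}(\log^2(1/\epsilon)+\log(1/\zeta))\big)
\]
steps suffice outside a set of initial points of measure $\zeta$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:conv}). Up to logarithms, this is the dependence on $\epsilon$ proved in \cite{WGL} with the correction.
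\item Every rotation-free descent method needs $\Omega(\epsilon^{-2}\log(1/\zeta))$ steps when $\zeta$ is below a fixed power of $\epsilon$. This holds for each objective with a nondegenerate global minimizer, whatever information the method uses (Theorem~\ref{thm:lower}).
\item The correction is needed in \cite{GLCY,WGL} because their sufficient reduction condition has a fixed constant $c_1$. Under that condition, the best accuracy that rotation-free descent can guarantee is of order $\sqrt{c_1}$ (Remark~\ref{rem:sharp}). Generically, uncorrected GR fails from almost every point (Theorem~\ref{thm:GR}).
\end{itemize}
These are theoretical results. We do not claim that TGR is faster in practice than the corrected methods.

\subsection{Notation}

We write $\inner{A}{B}=\tr(A\zz B)$, $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_2$ for the operator norm, and $\sk(A)=(A-A\zz)/2$. Lipschitz constants refer to the Frobenius norm. We put $J_{ij}=e_ie_j\zz-e_je_i\zz\in\R^{p\times p}$.

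The tangent space of $\St$ at $X$ is the orthogonal sum of the horizontal space $\cH_X=\{W\in\R^{n\times p}\mid X\zz W=0\}$ and the space $\{X\Omega\mid\Omega\zz=-\Omega\}$. Its dimension is $d=p(n-p)+p(p-1)/2$. Divergences and Jacobian determinants $\Jac$ are taken in the induced Euclidean metric, and $\mu$ is the volume normalized to a probability measure. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\epsilon$, on the number of steps or on the initial point.

\subsection{Organization}

Section~\ref{sec:method} describes the method and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} contains the negative results and the lower bounds. Section~\ref{sec:concl} concludes.

\section{Twisted gradient reflection method}\label{sec:method}

For $X\in\St$ define
\[
\Lambda(X)=X\zz\nabla f(X),\qquad G(X)=(I_n-XX\zz)\nabla f(X),\qquad S(X)=\Lambda(X)-\Lambda(X)\zz .
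\]
In the terminology of \cite{WGL}, $G$ and $S$ are the violations of ``sub-stationarity'' and ``symmetry''. A feasible point is stationary exactly when both vanish. We use the residual of that paper,
\[
c(X)=\nabla f(X)-X\nabla f(X)\zz X=G(X)+XS(X),\qquad \norm{c}^2=\norm{G}^2+\norm{S}^2,
\]
and call $X$ \emph{$\epsilon$-stationary} if $\norm{c(X)}\le\epsilon$. The next assumption is in force throughout.

\begin{assumption}\label{asp:smooth}
The function $f$ is twice continuously differentiable. A constant $L>0$ is given with $L\ge\rho+2M$, where $\rho=\max_{\norm{X}_2\le1}\norm{\nabla^2f(X)}_2$ and $M=\max_{X\in\St}\norm{\nabla f(X)}_2$.
\end{assumption}

Expanding differences of products shows that on $\St$ the maps $G$ and $\Lambda$ are $L$-Lipschitz, each entry $S_{ij}$ is $\sqrt2L$-Lipschitz, and $c$ is $2L$-Lipschitz. Moreover, $\norm{G}_2,\norm{\Lambda}_2\le L/2$, $|S_{ij}|\le L$ and $\norm{c}\le\sqrt pL$. For $X,Y\in\St$, the symmetric part of $X\zz(Y-X)$ is $-\frac12(Y-X)\zz(Y-X)$. Taylor's theorem therefore gives
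\begin{equation}\label{eq:taylor}
\big|f(Y)-f(X)-\inner{G(X)+\tfrac12XS(X)}{Y-X}\big|\le\tfrac L2\norm{Y-X}^2 .
\end{equation}
In particular, $f$ varies by at most $4pL$ on $\St$.

A stationary point $X^*$ is called \emph{nondegenerate} if the Riemannian Hessian form
\begin{equation}\label{eq:hess}
Z\mapsto\inner{Z}{\nabla^2f(X^*)[Z]-Z\Lambda(X^*)}
\end{equation}
is nondegenerate both on the tangent space and on $\cH_{X^*}$. Our sharpest bounds use the following condition, which is assumed only where stated.

\begin{assumption}\label{asp:gen}
Every stationary point of \eqref{eq:P} is nondegenerate.
\end{assumption}

\begin{remark}
This condition is generic: for any $f$, it holds for $f(X)+\inner{N}{X}$ with almost every $N\in\R^{n\times p}$. Indeed, $X$ is stationary for this objective, with symmetric multipliers $\Lambda$, if and only if $N=X\Lambda-\nabla f(X)$. For fixed $X$, the two determinants of \eqref{eq:hess} are polynomials in $\Lambda$ that are nonzero at large multiples of $I_p$. So the degenerate pairs $(X,\Lambda)$ form a null subset of an $np$-dimensional manifold, and their image under a $C^1$ map into $\R^{n\times p}$ is null.

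The condition also holds for the Brockett function $\frac12\tr(DX\zz AX)$ when the symmetric matrix $A$ has simple eigenvalues and the diagonal matrix $D$ has distinct nonzero diagonal entries. The columns of a stationary point are then eigenvectors, with eigenvalues $a_1,\dots,a_p$. Let $(a,u)$ run over the remaining eigenpairs. In the basis formed by the $ue_i\zz$ and the $X^*J_{ij}$ with $i<j$, the form \eqref{eq:hess} is diagonal, with entries $D_{ii}(a-a_i)$ and $(a_j-a_i)(D_{ii}-D_{jj})$.
\end{remark}

\subsection{Function value reduction step}

By a \emph{descent step} with parameter $\sigma>0$ we mean a feasible step with
\begin{equation}\label{eq:descent}
f(X)-f(X^+)\ge\sigma\norm{X^+-X}^2 .
\end{equation}
A descent method uses the same $\sigma$ for all its steps. The frameworks of \cite{GLCY,WGL} impose the \emph{sufficient reduction condition}
\begin{equation}\label{eq:suff}
f(X)-f(X^+)\ge c_1\norm{G(X)}^2
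\end{equation}
with a fixed $c_1>0$.

For $W\in\cH_X$, the reflection of $X$ in the range of $X+W$ is
\begin{equation}\label{eq:refl}
\cR(X,W)=2(X+W)(I_p+W\zz W)^{-1}-X=X+2W-2(X+W)\Psi,
\end{equation}
where $\Psi=I_p-(I_p+W\zz W)^{-1}$. This point is feasible, and the step is rotation-free because $X\zz\cR(X,W)=I_p-2\Psi$.

From now on we fix a step size $0<\tau\le1/(12L)$. The GR step of \cite{GLCY} reflects $X$ in the range of $X-\tau\nabla f(X)=X(I_p-\tau\Lambda(X))-\tau G(X)$. It is thus the map
\begin{equation}\label{eq:GR}
\GR(X)=\cR\big(X,\,-\tau G(X)(I_p-\tau\Lambda(X))^{-1}\big).
\end{equation}

\subsection{Twisted reflection step}

For a rotation-free step, the term of \eqref{eq:taylor} that contains $S$ vanishes. Such a step gains nothing from the symmetry violation to first order. However, the direction $G(X)J_{ij}$ is horizontal and tangent to the level set of $f$, and we will show that its divergence is $(n-p)S_{ij}(X)$. Moving along it spreads the iterates out, at no first-order cost, wherever $S_{ij}>0$.

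We add a small multiple of $-G(X)$ to pay for the second-order error. For $i\ne j$ and $t\in(0,1]$, the \emph{twisted reflection} of strength $t$ is
\begin{equation}\label{eq:twist}
T_{i,j,t}(X)=\cR\big(X,\ \tau G(X)(tJ_{ij}-t^2I_p)\big).
\end{equation}
By convention, a GR step has strength $t=1$.

\subsection{Complete algorithmic framework}

Put $\beta=(n-p)/(8dL)$. Algorithm~\ref{alg} repeats one twisted reflection until the iterate leaves a small ball, and then takes a GR step. The strengths are rounded so that only countably many maps occur. For twisted reflections they satisfy $t\le\beta L\le1/16$.

\begin{algorithm}[ht]
\caption{Twisted gradient reflection method (TGR).}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $X^{(0)}\in\St$ and put $k\leftarrow0$.
\LOOP
\STATE Put $Y=X^{(k)}$. Let $s=S_{ij}(Y)$ be the largest entry of $S(Y)$, with ties broken lexicographically.
\IF{$s>\norm{G(Y)}$}
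\STATE Let $t$ be the integer power of $2$ in $(\beta s/2,\beta s]$.
\WHILE{$\norm{X^{(k)}-Y}\le s/(4L)$}
\STATE $X^{(k+1)}=T_{i,j,t}(X^{(k)})$; \ $k\leftarrow k+1$.
\ENDWHILE
\ENDIF
\STATE $X^{(k+1)}=\GR(X^{(k)})$; \ $k\leftarrow k+1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Given a tolerance $\epsilon$, one stops at step
\[
K_\epsilon=K_\epsilon(X^{(0)})=\inf\{k\mid\norm{c(X^{(k)})}\le\epsilon\}.
\]
This count includes the steps of the inner loop.

\section{Convergence analysis}\label{sec:conv}

We begin with the decrease of the objective.

\begin{lemma}\label{le:descent}
Let $X^+=\cR(X,W)$. Suppose that this is a twisted reflection of strength $t$, or that $t=1$ and $\norm{W+\tau G(X)}\le\tau\norm{G(X)}/4$. Then
\begin{equation}\label{eq:step}
\norm{X^+-X}\le\sqrt8\,\tau t\norm{G(X)},\qquad f(X)-f(X^+)\ge\tau t^2\norm{G(X)}^2 .
\end{equation}
The GR step is of the second kind. Hence every step of TGR satisfies \eqref{eq:descent} with $\sigma=1/(8\tau)$.
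\end{lemma}

\begin{proof}
We have $\norm{X^+-X}^2=4\tr\Psi\le4\norm{W}^2$. The matrix $(X+W)\Psi$ is the product of $(X+W)(I_p+W\zz W)^{-1}$, whose operator norm is at most $1$, and $W\zz W$. Thus $|\inner{\nabla f(X)}{(X+W)\Psi}|\le M\norm{W}^2$. By \eqref{eq:refl} and Taylor's theorem, with $G=G(X)$,
\[
f(X^+)-f(X)\le2\inner{G}{W}+2L\norm{W}^2 .
\]
Since $\inner{G}{GJ_{ij}}=0$, both kinds of step satisfy $\inner{G}{W}\le-\frac34\tau t^2\norm{G}^2$ and $\norm{W}^2\le2\tau^2t^2\norm{G}^2$. With $\tau L\le1/12$ this proves \eqref{eq:step}. Finally, $\norm{\tau\Lambda}_2\le1/24$ gives $\norm{(I_p-\tau\Lambda)^{-1}-I_p}_2\le1/23$, which covers the GR step.
\end{proof}

The following identity connects the two violations.

\begin{lemma}\label{le:div}
The tangent vector field $X\mapsto G(X)J_{ij}$ satisfies $\dv(GJ_{ij})=(n-p)S_{ij}$.
\end{lemma}

\begin{proof}
For a tangent vector $Z$,
\begin{equation}\label{eq:DG}
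\rD G(X)[Z]=(I_n-XX\zz)\nabla^2f(X)[Z]-Z\Lambda-XZ\zz\nabla f(X).
\end{equation}
The divergence is the sum of $\inner{Z}{\rD G[Z]J_{ij}}$ over an orthonormal basis of the tangent space. The vectors $Z=X\Omega$ contribute nothing, because $X\zz\rD G[Z]=-(\Omega+\Omega\zz)\Lambda=0$.

On $\cH_X$, the last term of \eqref{eq:DG} does not contribute. The first term is a self-adjoint operator on $\cH_X$, and $Z\mapsto ZJ_{ij}$ is skew-adjoint, so their composition has trace zero. There remains the trace of $Z\mapsto-Z\Lambda J_{ij}$, which is $-(n-p)\tr(\Lambda J_{ij})=(n-p)S_{ij}$.
\end{proof}

We next turn this identity into a bound on Jacobians. Put $\nu=4d\tau L$.

\begin{lemma}\label{le:vol}
The maps $\GR$ and $T_{i,j,t}$ are $C^1$ diffeomorphisms of $\St$. We have $\log\Jac\GR\ge-2\nu$ everywhere, and
\[
\log\Jac T_{i,j,t}(X)\ge\nu t^2\qquad\text{whenever } t\le2\beta S_{ij}(X).
\]
\end{lemma}

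\begin{proof}
Write either map as $T(X)=\cR(X,W(X))$, and let $w=\sqrt2\,\tau Lt<1/6$. Then $W$ is $w$-Lipschitz and $\norm{W}_2\le w/2$. For \eqref{eq:twist} this follows from $\norm{tJ_{ij}-t^2I_p}_2\le\sqrt2\,t$. For \eqref{eq:GR} it holds because $(I_p-\tau\Lambda)^{-1}$ has operator norm at most $24/23$ and is $(24/23)^2\tau L$-Lipschitz.

Consequently $\norm{\Psi}_2\le w^2/4$, and $\Psi$ is $w^2$-Lipschitz by the resolvent identity. The term $2(X+W)\Psi$ in \eqref{eq:refl} therefore has Lipschitz constant at most
\[
2\big[(1+w)w^2/4+(1+w/2)w^2\big]\le3w^2 .
\]
So $X\mapsto T(X)-X$ is $3w$-Lipschitz, with $3w<1/2$. Thus $T$ is an injective local diffeomorphism of a compact connected manifold, and hence a diffeomorphism.

Let $I+E$ be the composition of $\rD T(X)$ with the orthogonal projection onto the tangent space at $X$. Then $\norm{E}_2\le3w$ and $\tr E\ge2\dv W-3dw^2$. A projection does not increase volume, so the power series of the logarithm gives
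\[
\log\Jac T\ge\log\det(I+E)\ge\tr E-d\norm{E}_2^2\ge2\dv W-12dw^2\ge2\dv W-2d\tau Lt^2 .
\]
For GR, the bound $\dv W\ge-dw$ finishes the proof. For a twisted reflection, Lemma~\ref{le:div} and $|\dv G|\le dL$ give
\[
\log\Jac T\ge2\tau t(n-p)S_{ij}-4d\tau Lt^2 .
\]
This is at least $\nu t^2$ when $(n-p)S_{ij}\ge4dLt$, which is the stated condition.
\end{proof}

A pass through the outer loop of Algorithm~\ref{alg} is called a \emph{cycle}. It is \emph{twisting} if $s>\norm{G(Y)}$, and \emph{complete} if it reaches its GR step. Cycle $\ell=0,1,\dots$ starts at $Y_\ell$, and we put $r_\ell=\norm{c(Y_\ell)}$. In a complete cycle the GR step leads from a point $Z_\ell$ to $Y_{\ell+1}$. We then let $\delta_\ell=f(Y_\ell)-f(Y_{\ell+1})$, and we let $q_\ell$ be the sum of $t^2$ over the steps of the cycle.

\begin{lemma}\label{le:cycle}
\begin{enumerate}
\item[(a)] In a twisting cycle, $s\ge r_\ell/p$ and $t\ge\beta r_\ell/(2p)$. Every iterate $X$ before the GR step satisfies $\norm{X-Y_\ell}\le s/(3L)$ and $t\le2\beta S_{ij}(X)$. In any other cycle, $\delta_\ell\ge\tau r_\ell^2/p^2$.
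\item[(b)] Every iterate $X$ of cycle $\ell$, including $Y_{\ell+1}$, satisfies $r_\ell/6\le\norm{c(X)}\le3r_\ell$.
\item[(c)] Every complete cycle satisfies $r_\ell^2\le C\sqrt{q_\ell\delta_\ell}$, where $C$ depends only on $n,p,L,\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\norm{S(Y_\ell)}^2\le p(p-1)s^2$, we have $r_\ell\le p\max\{s,\norm{G(Y_\ell)}\}$. This gives the lower bounds on $s$ and $t$, and by \eqref{eq:step} the bound on $\delta_\ell$. In the ball of radius $s/(4L)$ used by a twisting cycle we have $\norm{G}\le5s/4$. By \eqref{eq:step} and $t\le1/16$, a step from this ball has length at most $s/(12L)$. Hence $\norm{X-Y_\ell}\le s/(3L)$, and $S_{ij}(X)\ge s-\sqrt2s/3\ge s/2\ge t/(2\beta)$.

(b) Before the GR step, $\norm{c(X)-c(Y_\ell)}\le2s/3\le2r_\ell/3$. The GR step changes $c$ by at most $2L\sqrt8\,\tau\norm{G(Z_\ell)}\le\norm{c(Z_\ell)}/2$.

(c) For a cycle that is not twisting, use (a), $q_\ell=1$ and $r_\ell\le\sqrt pL$. Suppose a twisting cycle leaves its ball after $N$ steps. The Cauchy--Schwarz inequality and \eqref{eq:descent} give $s/(4L)\le\sqrt{8\tau N\delta_\ell}$. Multiply by $t$, and use $Nt^2\le q_\ell$ and $st\ge\beta r_\ell^2/(2p^2)$.
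\end{proof}

Near a nondegenerate stationary point, there is a projection onto the set $\{G=0\}$ that rotation-free steps change only to second order. It is used for both the upper and the lower bounds.

\begin{lemma}\label{le:local}
Let $X^*$ be a nondegenerate stationary point. There are a neighborhood $U$ of $X^*$ in $\St$, a $C^1$ map $\pi:U\to\St$ with $\pi(X^*)=X^*$, and $\kappa\ge1$ such that the following holds. For $X\in U$, the matrix $X\zz\pi(X)$ is symmetric, $G(\pi(X))=0$, and
\begin{equation}\label{eq:eb}
\norm{X-X^*}\le\kappa\norm{c(X)},\qquad\norm{X-\pi(X)}\le\kappa\norm{G(X)}.
\end{equation}
Every rotation-free step with $X,X^+\in U$ satisfies
\begin{equation}\label{eq:drift}
\norm{\pi(X^+)-\pi(X)}\le\kappa\norm{G(X)}\,\norm{X^+-X}.
\end{equation}
\end{lemma}

\begin{proof}
The Riemannian gradient $G+\frac12XS$ has norm at most $\norm{c}$, and its derivative at $X^*$ is invertible. This gives the first bound in \eqref{eq:eb}. For $X,Y\in\St$, define
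\begin{equation}\label{eq:chart}
F_X(Y)=\big((I_n-X^*(X^*)\zz)G(Y),\ \sk(X\zz Y)\big).
\end{equation}
It takes values in the product of $\cH_{X^*}$ and the skew-symmetric matrices, which has dimension $d$. Suppose $\rD F_{X^*}(X^*)[Z]=0$. The second component shows that $Z\in\cH_{X^*}$. By \eqref{eq:DG}, the first shows that $Z$ is in the kernel of \eqref{eq:hess} on $\cH_{X^*}$. So $Z=0$.

The implicit function theorem now gives a $C^1$ map $\pi$ with $F_X(\pi(X))=0$. The inverse function theorem, with $X$ as a parameter, gives $\kappa_0$ such that
\begin{equation}\label{eq:inv}
\norm{Y-\pi(X)}\le\kappa_0\norm{F_X(Y)}\qquad\text{for all $X,Y$ near $X^*$.}
\end{equation}
For $Y=\pi(X)$ we have $G(Y)=X^*B$ for some $B$. Since $Y\zz G(Y)=0$ and $Y\zz X^*$ is invertible, $G(Y)=0$.

Taking $Y=X$ in \eqref{eq:inv} gives the second bound in \eqref{eq:eb}. For a rotation-free step, both $(X^+)\zz X$ and $X\zz\pi(X)$ are symmetric. Therefore
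\[
F_{X^+}(\pi(X))=\big(0,\ \sk\big((X^+-X)\zz(\pi(X)-X)\big)\big),
\]
and \eqref{eq:inv} gives \eqref{eq:drift} with the constant $\kappa_0^2$.
\end{proof}

Under Assumption~\ref{asp:gen} the stationary points are isolated, and hence finite in number. In this case we can bound the residual without reference to the length of a cycle.

\begin{lemma}\label{le:small}
Suppose that Assumption~\ref{asp:gen} holds. There is $\bar r>0$ such that every complete cycle with $\ell\ge1$ and $r_\ell\le\bar r$ satisfies
\[
r_\ell^2\le C(\delta_{\ell-1}+\delta_\ell)\qquad\text{and}\qquad|f(Y_\ell)-f(X^*)|\le Cr_\ell^2
\]
for some stationary point $X^*$.
\end{lemma}

\begin{proof}
For small $\bar r$, compactness and Lemma~\ref{le:cycle}(a) place all iterates from $Y_\ell$ to $Z_\ell$ in the neighborhood $U$ of one stationary point $X^*$. The second inequality follows from \eqref{eq:taylor} and \eqref{eq:eb}. By Lemma~\ref{le:cycle}(a), the first needs proof only for a twisting cycle. There \eqref{eq:eb} and \eqref{eq:drift} give
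\[
\frac{s}{4L}<\norm{Z_\ell-Y_\ell}\le\kappa\Big(\norm{G(Z_\ell)}+\norm{G(Y_\ell)}+\sum_k\norm{G(X^{(k)})}\,\norm{X^{(k+1)}-X^{(k)}}\Big),
\]
where the sum runs over the twisted reflections of the cycle. By \eqref{eq:step}, the sum is at most $\sqrt8\,\delta_\ell/t$, and
\[
\norm{G(Z_\ell)}\le\sqrt{\delta_\ell/\tau},\qquad\norm{G(Y_\ell)}\le2\norm{G(Z_{\ell-1})}\le2\sqrt{\delta_{\ell-1}/\tau}.
\]
With the lower bounds on $s$ and $t$, we obtain $r_\ell^2\le Cr_\ell\sqrt{\delta_{\ell-1}+\delta_\ell}+C\delta_\ell$. This implies the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $a=\nu\beta^2/(16p^2)$ and $0<\epsilon\le1/2$. Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:tail}
\mu\{X^{(0)}\in\St\mid K_\epsilon(X^{(0)})>K\}\le\exp(-a\epsilon^2K)
\end{equation}
for every integer $K\ge C\epsilon^{-6}\log^2(1/\epsilon)$, where $C$ depends only on $n,p,L,\tau$. Under Assumption~\ref{asp:gen}, it satisfies \eqref{eq:tail} for every integer $K\ge C\epsilon^{-2}\log^2(1/\epsilon)$, where $C$ also depends on $f$.
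\end{theorem}

\begin{proof}
Fix $K\ge2$, and consider an initial point with $K_\epsilon>K$. Its first $K$ steps consist of $m$ complete cycles, followed by a possibly empty run of twisted reflections. We have $r_\ell>\epsilon$ for $\ell\le m$. Let $Q$ be the sum of $t^2$ over the $K$ steps. Put $t_\epsilon=\beta\epsilon/(2p)$, which is less than $1$ because $\epsilon<r_0\le\sqrt pL$. By Lemma~\ref{le:cycle}(a), every strength is at least $t_\epsilon$, so $Q\ge t_\epsilon^2K$.

\emph{Step 1: the number of cycles.} Let $A=\epsilon^{-2}$ in general, and $A=1$ under Assumption~\ref{asp:gen}. We claim that
\begin{equation}\label{eq:m}
m\le C\big(A\sqrt Q+\log(1/\epsilon)\big).
\end{equation}
Lemma~\ref{le:cycle}(c), the Cauchy--Schwarz inequality and $\sum\delta_\ell\le4pL$ give $\sum_{\ell<m}r_\ell^2\le C\sqrt Q$. This proves \eqref{eq:m} in general. Under Assumption~\ref{asp:gen}, it shows that at most $C\sqrt Q$ cycles have $r_\ell>\bar r$.

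For each remaining cycle with $\ell\ge1$, Lemma~\ref{le:small} gives a stationary value $v$ with
\[
f(Y_{\ell-1})-f(Y_{\ell+1})\ge b\,\big(\epsilon^2+|f(Y_\ell)-v|\big),
\]
where $b\in(0,1]$ is a constant. The interval $I_\ell=[f(Y_{\ell+1}),f(Y_{\ell-1})]$ thus has a subinterval that contains $f(Y_\ell)$ and whose length is the right-hand side. On that subinterval, $\epsilon^2+|u-v|\le2(\epsilon^2+|f(Y_\ell)-v|)$. Hence
\[
\int_{I_\ell}\frac{du}{\epsilon^2+|u-v|}\ge\frac b2 .
\]
Almost every $u$ lies in at most two intervals $I_\ell$, and the integral over the whole range of $f$ is at most $2\log(1+4pL/\epsilon^2)$. Since there are finitely many $v$, the number of these cycles is at most $C\log(1/\epsilon)$. This proves \eqref{eq:m}.

\emph{Step 2: one itinerary.} Call the list $\omega$ of the $K$ maps applied the \emph{itinerary} of the initial point. It determines $m$ and $Q$. Let $B_\omega$ be the Borel set of initial points with $K_\epsilon>K$ and itinerary $\omega$. By Lemmas~\ref{le:vol} and~\ref{le:cycle}(a), the composition of these maps is a diffeomorphism whose Jacobian on $B_\omega$ is at least $\exp(\nu Q-3\nu m)$. The image of $B_\omega$ has measure at most $1$, so
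\begin{equation}\label{eq:word}
\mu(B_\omega)\le\exp(-\nu Q+3\nu m).
\end{equation}

\emph{Step 3: all itineraries.} An itinerary with $m$ complete cycles is specified by the pair $(i,j)$, the strength and the length of each of $m+1$ runs of twisted reflections. There are at most $1/t_\epsilon$ powers of $2$ in $[t_\epsilon,1]$. So each run has at most $p^2(K+1)/t_\epsilon$ possibilities. With
\[
\lambda=\log\big(2p^2(K+1)/t_\epsilon\big)\le C\log(K/\epsilon),
\]
we get $\sum_\omega e^{-\lambda(m+1)}\le\sum_{m\ge0}2^{-m-1}=1$. For every itinerary that occurs, \eqref{eq:m} and Young's inequality give
\[
3\nu m+\lambda(m+1)\le\tfrac12\nu Q+CA^2\log^2(K/\epsilon).
\]
Summing \eqref{eq:word}, and using $\frac12\nu Q\ge\frac12\nu t_\epsilon^2K=2a\epsilon^2K$, we obtain
\[
\mu\{K_\epsilon>K\}\le\exp\big(-2a\epsilon^2K+CA^2\log^2(K/\epsilon)\big).
\]
Finally, write $K=xA^2\epsilon^{-2}\log^2(1/\epsilon)$ with $x\ge1$. Then $\log(K/\epsilon)\le(9+\log_2x)\log(1/\epsilon)$. So the positive term in the exponent is at most $a\epsilon^2K$ once $x$ exceeds a constant.
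\end{proof}

\begin{corollary}\label{cor:conv}
For almost every initial point, the iterates of Algorithm~\ref{alg} satisfy $\liminf_k\norm{c(X^{(k)})}=0$. Under Assumption~\ref{asp:gen}, they converge to a stationary point.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, almost every initial point has $K_\epsilon<\infty$ for all $\epsilon>0$. If some iterate is stationary, the sequence is constant from then on. Otherwise $\liminf_k\norm{c(X^{(k)})}=0$, and Lemma~\ref{le:cycle}(b) shows that every cycle is complete and that $\liminf_\ell r_\ell=0$.

Let Assumption~\ref{asp:gen} hold. Since $\delta_\ell\to0$, Lemma~\ref{le:small} shows for large $\ell$ that $r_\ell\le\bar r$ implies $r_\ell\le\bar r/3$, and hence $r_{\ell+1}\le\bar r$. So Lemma~\ref{le:small} applies to all late cycles, and $r_\ell\to0$. It follows that $c(X^{(k)})\to0$ and $X^{(k+1)}-X^{(k)}\to0$. As the stationary points are finite in number, the sequence converges to one of them.
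\end{proof}

A fixed number of random descent steps removes the exceptional set, except for the points where $G$ vanishes.

\begin{corollary}\label{cor:every}
Let $X\in\St$ be any point with $G(X)\ne0$. Take $2n^2$ successive steps $X\leftarrow\cR(X,W)$, each time drawing $W$ uniformly from
\[
\{W\in\cH_X\mid\norm{W+\tau G(X)}\le\tau\norm{G(X)}/4\},
\]
and then run Algorithm~\ref{alg}. All steps are rotation-free descent steps, and the conclusions of Corollary~\ref{cor:conv} hold with probability one.
\end{corollary}

\begin{proof}
Lemma~\ref{le:descent} gives the descent property. It also shows that $G$ remains nonzero, because $\sqrt8\,\tau L<1$. It suffices to show that the point reached by the random steps has a density.

For $\xi\in\R^{(n-p)\times p}$, let $\hat\xi=\left[\begin{smallmatrix}0&-\xi\zz\\ \xi&0\end{smallmatrix}\right]$ and $\Gamma(\xi)=2(I_n-\hat\xi)^{-1}-I_n\in SO(n)$. If $[X,X_\perp]$ is orthogonal, the first $p$ columns of $[X,X_\perp]\Gamma(\xi)$ are $\cR(X,X_\perp\xi)$. So the point reached consists of the first $p$ columns of $[X,X_\perp]\Gamma(\xi_1)\cdots\Gamma(\xi_{2n^2})$. It is a real-analytic function $\Theta$ of $(\xi_1,\dots,\xi_{2n^2})$, and these variables have a joint density.

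The matrices $\Gamma(\xi)$ include all rotations by less than a half turn in the coordinate planes $(i,j)$ with $i\le p<j$. Any rotation in a coordinate plane is a product of at most four of these: halve the angle, and conjugate by a quarter turn if needed. Every element of $SO(n)$ is a product of $n(n-1)/2$ rotations in coordinate planes. Hence $\Theta$ maps onto $\St$. By Sard's theorem it has a regular point, and by analyticity almost every point is regular. Therefore preimages of null sets under $\Theta$ are null.
\end{proof}

\section{Comparison with other rotation-free methods}\label{sec:lower}

We first show that the twisted reflections cannot be omitted from Algorithm~\ref{alg}. We then prove lower bounds for all rotation-free descent methods.

\subsection{Gradient reflection without correction}

The next theorem is a discrete counterpart of the stalling of constrained gradient flows. We use the strong stable manifold theorem \cite[Section 5]{HPS} in the following form. Let $X^*$ be a fixed point of a $C^1$ diffeomorphism $T$, and suppose that no eigenvalue of $\rD T(X^*)$ has modulus $\theta\in(0,1)$. Then the points $X$ with $\norm{T^k(X)-X^*}=O(\theta^k)$ lie in a countable union of $C^1$ submanifolds. Their dimension is the number of eigenvalues of modulus less than $\theta$, counted with multiplicity.

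\begin{theorem}\label{thm:GR}
Suppose that Assumption~\ref{asp:gen} holds and $0<\tau\le1/(12L)$. For almost every initial point, the sequence $X^{(k+1)}=\GR(X^{(k)})$ has no stationary accumulation point.
\end{theorem}

\begin{proof}
Fix one of the finitely many stationary points $X^*$, and suppose that it is an accumulation point. Then $g_k=f(X^{(k)})-f(X^*)$ decreases to $0$. As long as $X^{(k)},\dots,X^{(l)}\in U$, the bounds \eqref{eq:step}, \eqref{eq:eb} and \eqref{eq:drift} give
\[
\norm{\pi(X^{(l)})-\pi(X^{(k)})}\le\sqrt8\,\kappa g_k,\qquad\norm{X^{(l)}-X^{(k)}}\le2\kappa\sqrt{g_k/\tau}+\sqrt8\,\kappa g_k .
\]
All steps after the index $k$ have length at most $\sqrt{8\tau g_k}$. By induction from an index at which $X^{(k)}$ is close to $X^*$, the sequence stays in $U$ and converges to $X^*$.

Letting $l\to\infty$ and using \eqref{eq:taylor}, we find for large $k$ that
\[
\sqrt{2g_k/L}\le\norm{X^{(k)}-X^*}\le\kappa\norm{G(X^{(k)})}+\sqrt8\,\kappa g_k\le C\sqrt{g_k}.
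\]
Since $g_k\to0$, eventually $g_k\le2L\kappa^2\norm{G(X^{(k)})}^2$, and then $g_{k+1}\le(1-\tau/(2L\kappa^2))g_k$ by \eqref{eq:step}. Thus $\norm{X^{(k)}-X^*}=O(\theta^k)$ for some $\theta<1$ independent of the initial point. We may increase $\theta$ so that it is not the modulus of an eigenvalue of
\[
\rD\GR(X^*)[Z]=Z-2\tau\,\rD G(X^*)[Z]\,(I_p-\tau\Lambda(X^*))^{-1}.
\]
Differentiating $X\zz G(X)=0$ shows that $\rD G(X^*)$ maps the tangent space into $\cH_{X^*}$, whose dimension is smaller because $p\ge2$. So $\rD\GR(X^*)$ has the eigenvalue $1$. By Lemma~\ref{le:vol} and the strong stable manifold theorem, the initial point lies in a fixed countable union of submanifolds of dimension less than $d$.
\end{proof}

\subsection{Lower bounds}

Write $\underline f=\min_{\St}f$. The sets in the next theorem do not depend on the method. The result therefore covers randomized methods and methods that know $f$ completely.

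\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:P} has a nondegenerate global minimizer, and let $\sigma>0$. There are $\epsilon_0,b,C>0$ such that, for $0<\epsilon\le\epsilon_0$ and $K=0,1,\dots$, there is an open set $\cB_K\subset\St$ with
\[
\mu(\cB_K)\ge b\,\epsilon^d\exp(-C\epsilon^2K)
\]
and the following property. Let $X^{(0)},\dots,X^{(k)}$ be any sequence of rotation-free steps satisfying \eqref{eq:descent}. Then $\norm{c(X^{(k)})}>\epsilon$ in each of these cases:
\begin{enumerate}
\item[(i)] $X^{(0)}\in\cB_K$ and $k\le K$;
\item[(ii)] $X^{(0)}\in\cB_0$ and, for some $c_1\ge C\epsilon^2$,
\begin{equation}\label{eq:summed}
c_1\sum_{j<k}\norm{G(X^{(j)})}^2\le f(X^{(0)})-\underline f .
\end{equation}
\end{enumerate}
Inequality \eqref{eq:summed} holds in particular if every step satisfies \eqref{eq:suff}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:local} to the minimizer $X^*$. The form \eqref{eq:hess} is positive definite on the tangent space. So we may assume that $f(X)-\underline f\ge\alpha\norm{X-X^*}^2$ on $U$, with $\alpha>0$. We abbreviate $G_j=G(X^{(j)})$, $\pi_j=\pi(X^{(j)})$ and $\Delta_j=X^{(j+1)}-X^{(j)}$.

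\emph{Step 1: the initial points.} The map $F_{X^*}=(F_1,F_2)$ of \eqref{eq:chart} is a bi-Lipschitz $C^1$ chart near $X^*$. Since $(X^*)\zz G(X)=(X^*-X)\zz G(X)$, we may assume that $\norm{G}\le2\norm{F_1}$ on its domain. Put $h=4\kappa\epsilon$. For $0<\eta\le1/(2\kappa)$, let $\cB(\eta)$ be the part of this domain where
\[
\norm{F_1(X)}<\eta h,\qquad2h<\norm{F_2(X)}<3h .
\]
For small $h$ we have $\mu(\cB(\eta))\ge h^d\eta^{p(n-p)}/C$. Let $X^{(0)}\in\cB(\eta)$. Then $2h\le\norm{X^{(0)}-X^*}\le Ch$, so \eqref{eq:taylor} and \eqref{eq:eb} give
\begin{equation}\label{eq:init}
\norm{G_0}\le2\eta h,\qquad f(X^{(0)})-\underline f\le Ch^2,\qquad\norm{\pi_0-X^*}\ge h .
\end{equation}
By \eqref{eq:descent}, $\sum_j\norm{\Delta_j}^2\le Ch^2$. So for small $h$, a step from a point within $O(h)$ of $X^*$ ends in $U$. Quadratic growth and monotonicity then show, by induction, that all iterates lie within $Ch$ of $X^*$. The same holds for all $\pi_j$.

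\emph{Step 2: a necessary condition for accuracy $\epsilon$.} Suppose that $\norm{c(X^{(k)})}\le\epsilon$. By \eqref{eq:eb}, $\norm{\pi_k-X^*}\le2\kappa\epsilon=h/2$. Hence \eqref{eq:init} and \eqref{eq:drift} give
\[
\frac h2\le\norm{\pi_k-\pi_0}\le\kappa\sum_{j<k}\norm{G_j}\norm{\Delta_j}\le Ch\Big(\sum_{j<k}\norm{G_j}^2\Big)^{1/2}.
\]
Thus there is a constant $b_0>0$, independent of $h$ and $\eta$, such that
\begin{equation}\label{eq:need}
\sum_{j<k}\norm{G_j}^2\ge b_0 .
\end{equation}
Under \eqref{eq:summed} this sum is at most $Ch^2/c_1$. That contradicts \eqref{eq:need} once $c_1/\epsilon^2$ exceeds a constant, which proves (ii) for any of the sets $\cB(\eta)$.

\emph{Step 3: the growth of $G_j$.} Let $\Phi(X)=f(X)-f(\pi(X))$. With $Y=\pi(X)$ and $Z=X-Y$, we have $\nabla f(Y)=Y\Lambda(Y)$ and $Y\zz Z=-\frac12Z\zz Z$. So for some $\tilde X$ on the segment from $Y$ to $X$,
\[
\Phi(X)=\tfrac12\inner{Z}{\nabla^2f(\tilde X)[Z]-Z\Lambda(Y)} .
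\]
As $X\to X^*$, we have $\norm{(X^*)\zz Z}=o(\norm{Z})$. The form \eqref{eq:hess} is positive definite on $\cH_{X^*}$, and $\norm{G(X)}/L\le\norm{Z}\le\kappa\norm{G(X)}$. Therefore, near $X^*$,
\begin{equation}\label{eq:Phi}
\norm{G(X)}^2/C\le\Phi(X)\le C\norm{G(X)}^2 .
\end{equation}
Both $\norm{c(\pi_j)}$ and $\norm{\pi_{j+1}-\pi_j}$ are at most $Ch$. So \eqref{eq:taylor} and \eqref{eq:drift} give $|f(\pi_{j+1})-f(\pi_j)|\le Ch\norm{G_j}\norm{\Delta_j}$. It follows that
\[
\Phi(X^{(j+1)})-\Phi(X^{(j)})\le-\sigma\norm{\Delta_j}^2+Ch\norm{G_j}\norm{\Delta_j}\le Ch^2\norm{G_j}^2\le C_1h^2\Phi(X^{(j)})
\]
for a constant $C_1$. Summing a geometric series and using \eqref{eq:init} and \eqref{eq:Phi}, we obtain for $k\le K$ that
\[
\sum_{j<k}\norm{G_j}^2\le C_2\,\eta^2\exp(C_1h^2K).
\]
Choose $\eta_0\in(0,1/(2\kappa)]$ with $C_2\eta_0^2<b_0$, and let $\cB_K=\cB(\eta_0\exp(-C_1h^2K/2))$. This set has the stated measure, and \eqref{eq:need} fails on it for $k\le K$. This proves (i).
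\end{proof}

\begin{remark}\label{rem:sharp}
Under Assumption~\ref{asp:gen}, TGR matches both parts of the theorem.

For small $\epsilon$ and $K\ge C\epsilon^{-2}\log^2(1/\epsilon)$, part (i) and Theorem~\ref{thm:main} give $\mu\{K_\epsilon>K\}=\exp(-\Theta(\epsilon^2K))$. Part (i) also shows that any rotation-free descent method needs $\Omega(\epsilon^{-2}\log(1/\zeta))$ steps to succeed outside a set of measure $\zeta\le\epsilon^{2d}$.

By Lemmas~\ref{le:descent} and~\ref{le:cycle}(a), every step of TGR before $K_\epsilon$ satisfies \eqref{eq:suff} with $c_1=\tau\beta^2\epsilon^2/(4p^2)$. By part (ii), no rotation-free descent method that reaches accuracy $\epsilon$ from almost every point can use a constant $c_1$ of larger order.
\end{remark}

\begin{remark}
Part (ii) covers CBCD without correction. In \cite[Algorithm 1]{WGL}, each column update is rotation-free and satisfies \eqref{eq:descent}, and each sweep satisfies \eqref{eq:suff} by \cite[Lemma 3.8]{GLCY}. A sweep changes each column once. So if it lowers $f$ by $\delta$, each of its intermediate points has $\norm{G}^2\le2(1/c_1+L^2/\sigma)\delta$. This gives \eqref{eq:summed} with a smaller fixed constant. Hence the residual of CBCD stays bounded away from zero on a nonempty open set of initial points.
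\end{remark}

\section{Conclusion}\label{sec:concl}

A descent method on the Stiefel manifold can make the multipliers symmetric without rotating its iterate. To do so it must give up a fixed sufficient reduction constant: accuracy $\epsilon$ requires a constant of order at most $\epsilon^2$. Twisted gradient reflections attain this order. For generic objectives, they also attain the best possible order of exponential decay for the measure of slow initial points.

Two questions remain open. For degenerate objectives we have proved only convergence along a subsequence and the exponent $6$, which we do not know to be sharp. Also, the lower bound on the number of steps concerns a small set of initial points, and it does not exclude a rotation-free method that is asymptotically faster from a typical one.

\end{document}
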